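# Fast TreeSHAP by Arrivals and Departures: A Simpler Proof of the SHAP Formula for Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

SHAP values divide the prediction of a model among its input features, and for tree-based models they can be computed exactly. Yang's Fast TreeSHAP algorithms rest on a formula that expresses these values through one sample-independent table per leaf. The known routes to this formula first evaluate the Shapley value of a product game at each leaf and then simplify the result. In this paper we give a direct proof with no intermediate formula. We let a token move among the leaves as the features are revealed in random order. The coefficients added in Yang's formula are the probabilities that the token arrives at a leaf, and those subtracted are the probabilities that it departs. Both are read off from a single event. Balancing arrivals against departures also gives a one-line recurrence for the tables, which yields the time and memory bounds of Fast TreeSHAP v2 without its EXTEND and UNWIND procedures.

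## 1 Introduction

Random forests and boosted trees are standard tools for prediction, and their users often need to know why a particular sample received its score. SHAP [7] answers by assigning to each feature its Shapley value [13] in a game built from the model. The definition sums over all feature subsets, but TreeSHAP [6] evaluates it for trees in polynomial time.

When many samples are explained, much of this work is repeated. Fast TreeSHAP, due to Yang [15], removes the repetition. Its main theorem [15, Theorem 2] says that the contribution of a leaf to a SHAP value is a simple factor times one entry of a table, and that the table depends only on the tree.

Yang's proof has two stages. The first derives a general formula for each leaf, eliminating the features off its path one at a time. The second deletes the vanishing terms of that formula, extracts common factors, and regroups the rest in two cases. Later work has shortened the first stage, but it still produces the general formula, from which Yang's must be extracted.

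In this paper we replace both stages by one experiment in which the coefficients of the final formula are probabilities. The proof uses only a count of orderings and the product rule for independent events. It gives the theorem in full, including repeated features on a path and zero cover ratios. The same experiment shows how to fill in the tables.

## 2 Related Work

Several papers derive leaf formulas for TreeSHAP. Yang [15] removes off-path features by iterating a factorial identity, as do Laberge and Pequignot [4] for the interventional variant. Linear TreeShap [16] takes this reduction as known and encodes each leaf by a polynomial. TreeGrad [5], Quadrature-TreeSHAP [14] and QuadraSHAP [8] use Owen's integral representation [10], in which off-path features contribute factors equal to one.

The closest work, and the shortest derivation we know, is that of Guha [2, Section 3.1]. He obtains the general leaf formula from the product form of the leaf game by observing that only the relative order of the path features matters. We use this observation too, together with Shapley's random-order description of his value [13].

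Our other ingredient, fixing all random branch choices in advance, also has precedents. Woodelf [9] averages over random baseline decisions along each path, and [4] characterizes when a mixture of two inputs reaches a leaf. Both then apply a Shapley formula for conjunctions. Fixing the randomness first and asking when one coordinate changes the outcome is familiar from percolation [12] and from live-edge models of influence [3]. Our contribution is to identify Yang's coefficients with arrival and departure probabilities, and to derive the formula and the table recurrence from that identification.

## 3 Background

This section fixes the definitions, largely in the notation of [15].

### 3.1 SHAP Values

Let $N$ be the finite set of features and $x$ the sample to be explained. Write $f_S(x)$ for the model output when only the features in $S\subseteq N$ are revealed. The SHAP value of feature $i$ is

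$$
\phi_i=\sum_{S\subseteq N\setminus\{i\}}w_{|N|}(|S|)\,\bigl(f_{S\cup\{i\}}(x)-f_S(x)\bigr),
\qquad w_n(m)=\frac{m!\,(n-m-1)!}{n!}.
\tag{1}
$$

### 3.2 SHAP Values for Trees

Equation 1 is linear in the model, so we consider a single binary tree. Leaf $k$ has value $v_k$. Internal node $j$ tests a feature $d_j$, and its two branches carry *cover ratios*, which are nonnegative and sum to one. In practice they are the fractions of training data taking each branch, as in the treatment of missing values in C4.5 [11].

The output $f_S(x)$ is the value at the root of the following recursion [6]. A leaf returns its own value. A node with $d_j\in S$ returns the value of the child selected by $x$. Any other node returns the average of its children's values, weighted by the cover ratios. This is the path-dependent game used in [15]; it need not be a conditional expectation under the data distribution [1].

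### 3.3 TreeSHAP

Let $P_k$ be the set of internal nodes on the path to leaf $k$, and let $D_k=\{d_j:j\in P_k\}$. For $j\in P_k$, let $R_{kj}$ be the cover ratio of the branch toward $k$, and let $T_{kj}$ be the set of values of feature $d_j$ that select this branch. Put

$$
S_k=\{d_j: j\in P_k,\ x_{d_j}\notin T_{kj}\},
\qquad
R_k(A)=\prod_{j\in P_k,\ d_j\in A}R_{kj}.
$$

Thus $S_k$ consists of the features on which $x$ fails a test along the path. Empty products equal one, and we write $R_k(i)$ for $R_k(\{i\})$.

The general leaf formula behind TreeSHAP [15, Theorem 1] is

$$
\phi_i=\sum_{k:\,i\in D_k}\Biggl[\sum_{S\subseteq D_k\setminus\{i\}}w_{|D_k|}(|S|)\,\mathbf 1\{S\cap S_k=\emptyset\}\,R_k\bigl(D_k\setminus(S\cup\{i\})\bigr)\Biggr]\bigl(\mathbf 1\{i\notin S_k\}-R_k(i)\bigr)v_k .
\tag{2}
$$

Our proof does not use Equation 2. We recover it as a consequence in Appendix A.3.

## 4 Fast TreeSHAP by Arrivals and Departures

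The table of leaf $k$ has an entry for each proper subset $C\subsetneq D_k$:

$$
U_{D_k,C}=\sum_{S\subseteq C}w_{|D_k|}(|S|)\,R_k(C\setminus S).
\tag{3}
$$

This is the quantity of [15], where $w_n(m)$ is written as $\frac{n+1}{n-m}\cdot\frac{m!(n-m)!}{(n+1)!}$. It does not involve $x$.

**The experiment.** At each internal node, independently, draw an *arrow* to one child, with the cover ratios as probabilities. The arrows then stay fixed. Independently of them, reveal the features one at a time in uniformly random order. At every moment, a *token* sits at the leaf reached from the root by following $x$ at nodes whose feature is revealed, and the arrow at all other nodes. When revealing a feature moves the token, it *departs* from one leaf and *arrives* at another.

**Theorem 1.** *For every tree, sample $x$ and feature $i$,*

$$
\begin{aligned}
\phi_i={}&\sum_{k:\,i\in D_k\setminus S_k}\Bigl[U_{D_k,\,D_k\setminus(S_k\cup\{i\})}\;R_k(S_k)\,\bigl(1-R_k(i)\bigr)\Bigr]v_k\\
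&-\sum_{k:\,i\in S_k}\Bigl[U_{D_k,\,D_k\setminus S_k}\;R_k(S_k)\Bigr]v_k .
\end{aligned}
\tag{4}
$$

*Moreover, the first bracket is the probability that the token arrives at leaf $k$ when $i$ is revealed, and the second is the probability that it departs from leaf $k$ at that step. No other arrivals or departures are possible at that step.*

Equation 4 is Yang's main theorem [15, Theorem 2]. The proof is in Appendix A.1. The idea is that revealing a feature that passes the tests on a path can only clear the way to its leaf, while revealing a feature that fails can only block it.

We next deduce the complexity bounds of [15] for $M$ samples and $T$ trees, each with at most $L$ leaves and depth at most $D$. We count arithmetic operations and table lookups, and exclude the storage and initialization of the input and output.

### 4.1 Fast TreeSHAP v1

Version 1 computes table entries on demand. Here we only recall the polynomial form of EXTEND and UNWIND from [16]. By Equation 3, $U_{D_k,C}$ is the sum over $m$ of $w_{|D_k|}(m)$ times the coefficient of $y^m$ in $\prod_{l\in C}(y+R_k(l))$. Form this product for $D_k\setminus S_k$, and divide it by each of its factors separately. The product and its quotients supply every entry needed in Equation 4.

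**Complexity analysis.** Let $a=|D_k\setminus S_k|$. Grouping the path by feature takes $O(D)$ time with a scratch array of length $|N|$. The product takes $O(a^2)$ time, and each of the $a$ quotients takes $O(a)$. With the weights $w_n(m)$ tabulated once for $n\le D$, this gives $O(MTLD^2)$ time and $O(D^2+|N|)$ memory.

### 4.2 Fast TreeSHAP v2

Version 2 computes the tables in advance. In [15] this is done by carrying a matrix, indexed by subsets and subset sizes, down the tree with EXTEND and UNWIND. The experiment gives a shorter way: whenever the token visits a leaf that does not contain $x$, it must later depart.

**Theorem 2.** *For every leaf $k$ and every $C\subsetneq D_k$,*

$$
U_{D_k,C}=\frac{R_k(C)+\sum_{l\in C}\bigl(1-R_k(l)\bigr)\,U_{D_k,\,C\setminus\{l\}}}{|D_k|-|C|}.
\tag{5}
$$

The proof is in Appendix A.2. To prepare a table, encode the proper subsets of $D_k$ as binary numbers and apply Equation 5 in increasing order. To explain a sample, scan each path to find $S_k$ and $R_k(S_k)$, and apply Equation 4.

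**Complexity analysis.** A table has fewer than $2^D$ entries, each costing $O(D)$ time. A sample costs $O(D)$ time per leaf, with one lookup per path feature. Processing one tree at a time gives $O(TL2^DD+MTLD)$ time and $O(L2^D)$ memory.

## 5 Evaluation

We first check Theorem 1 on a tree with a repeated feature. Let $N=\{1,2\}$. Three nodes along the leftmost path test features $1,2,1$, with left cover ratios $\frac12,\frac13,\frac14$. Their right children are leaves $1,2,3$, and the last left child is leaf $4$. The sample goes left at every node. Table 1 gives the coefficient of each leaf value in $f_S(x)$, and the brackets of Equation 4 for $i=1$. In each row, arrival minus departure equals $\frac12(f_{\{1\}}-f_\emptyset)+\frac12(f_{\{1,2\}}-f_{\{2\}})$, as Equation 1 requires.

**Table 1: A worked example.**

| Leaf | $S_k$ | $f_\emptyset$ | $f_{\{1\}}$ | $f_{\{2\}}$ | $f_{\{1,2\}}$ | Arrival | Departure |
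|---|---|---|---|---|---|---|---|
| 1 | $\{1\}$ | 1/2 | 0 | 1/2 | 0 | 0 | 1/2 |
| 2 | $\{2\}$ | 1/3 | 2/3 | 0 | 0 | 1/6 | 0 |
| 3 | $\{1\}$ | 1/8 | 0 | 3/8 | 0 | 0 | 1/4 |
| 4 | $\emptyset$ | 1/24 | 1/3 | 1/8 | 1 | 7/12 | 0 |

We next compare our proof with three earlier routes to Equation 4.

- **The original proof [15].** It expands the tree into products, iterates a factorial identity to reach Equation 2, and rewrites that equation in two cases. None of these manipulations is needed here.
- **The integral route [5, 8, 14].** It turns the subset sum into an integral of a product by the Beta integral. To reach the table entries, one must expand the product and apply the Beta integral again. Our argument is finite and needs neither conversion.
- **Guha's argument [2].** It proves a polynomial form of Equation 2, starting from the product game and its factored marginal contribution. Yang's second stage must then be added. We share Guha's count of orderings, but once the arrows are drawn we need no product expansion, factoring or second stage. His argument is already short, so the saving in length is modest. The structural gain is that Equation 4 appears directly, with a meaning for each sign and factor.

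## 6 Conclusion

The Fast TreeSHAP formula records the expected value of the leaf a token arrives at, minus that of the leaf it departs from. This reading proves the formula in one stage and reduces the precomputation of Fast TreeSHAP v2 to a balance equation. The complexity bounds are those of [15]; we do not improve on later algorithms such as [16]. Equation 5 adds only nonnegative terms, and its behavior in floating-point arithmetic would be worth studying.

## A Appendix

### A.1 Proof of Theorem 1

*Proof.* Let $B$ be the set of features revealed before $i$. If $i\in A\subseteq N$, the order induced on $A$ is uniform by symmetry. Counting the orders of $A$ that list $S$ first, then $i$, then the rest, we get

$$
\Pr(B\cap A=S)=w_{|A|}(|S|)\qquad\text{for }S\subseteq A\setminus\{i\}.
\tag{6}
$$

With a fixed set $S$ revealed, the expected value of the token's leaf is $f_S(x)$, because averaging over each arrow is the recursion of Section 3.2. So Equation 6 with $A=N$ shows that $\phi_i$ is the expected change in this value when $i$ is revealed. For that step,

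$$
\phi_i=\sum_k\bigl(\Pr(\text{arrives at }k)-\Pr(\text{departs from }k)\bigr)\,v_k .
$$

Fix a leaf $k$. Call a feature $l\in D_k$ *open* if the arrows at all its nodes in $P_k$ point toward $k$. Different features have different nodes, so they are open independently, with probabilities $R_k(l)$. By the routing rule,

> the token is at $k$ exactly when no feature of $S_k$ is revealed and every unrevealed feature of $D_k$ is open.

Revealing $i\notin D_k$ does not affect this condition. For $i\in D_k$, put $C=D_k\setminus(S_k\cup\{i\})$. Let $G$ be the event that $B\cap D_k\subseteq C$ and all features of $S_k$ and of $C\setminus B$ are open. By Equation 6 with $A=D_k$,

$$
\Pr(G)=\sum_{S\subseteq C}w_{|D_k|}(|S|)\,R_k(C\setminus S)\,R_k(S_k)=U_{D_k,C}\,R_k(S_k).
$$

If $i\in S_k$, the token is at $k$ before the step exactly when $G$ holds, and it is never there afterwards. So it cannot arrive, and it departs with probability $\Pr(G)$.

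If $i\notin S_k$, the token is at $k$ after the step exactly when $G$ holds, and it was there before exactly when, in addition, $i$ is open. So it cannot depart. Since $G$ does not involve the arrows of $i$, it arrives with probability $\Pr(G)\,(1-R_k(i))$.

These are the two brackets of Equation 4. ∎

### A.2 Proof of Theorem 2

*Proof.* Equation 5 involves only $|D_k|$ and the numbers $R_k(l)$ for $l\in C$. We may therefore prove it on a tree whose path to $k$ tests each feature of $D_k$ once, with cover ratio $R_k(l)$ for $l\in C$ and $1/2$ otherwise. Choose $x$ to pass exactly the tests on $C$. Then $S_k=D_k\setminus C$ is nonempty and $R_k(S_k)>0$.

The token starts at $k$ with probability $R_k(C)R_k(S_k)$, and it never ends there. In every run, the number of departures from $k$ therefore equals the number of arrivals, plus one if the token started at $k$. (This is the efficiency property of the Shapley value for a single leaf.) Taking expectations with Theorem 1 gives

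$$
|S_k|\,U_{D_k,C}\,R_k(S_k)=R_k(C)R_k(S_k)+\sum_{l\in C}U_{D_k,\,C\setminus\{l\}}\,R_k(S_k)\bigl(1-R_k(l)\bigr).
$$

Divide by $|S_k|\,R_k(S_k)$. ∎

### A.3 Recovering the TreeSHAP Formula

Fix $k$ with $i\in D_k$, and let $C=D_k\setminus(S_k\cup\{i\})$. Only subsets $S\subseteq C$ contribute to the bracket of Equation 2, so that bracket equals $U_{D_k,C}\,R_k(S_k\setminus\{i\})$. The factor after it is $1-R_k(i)$ when $i\notin S_k$, and $-R_k(i)$ when $i\in S_k$. The right sides of Equations 2 and 4 thus agree leaf by leaf, and Theorem 1 also proves [15, Theorem 1].
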